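\documentclass[letterpaper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Learning many MNLs]{Learning an arbitrary mixture of many multinomial logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the recovery of a mixture of $k$ multinomial logits (MNLs) over $n$ items when each customer is seen to make only one choice.
We show that if the weights are not concentrated on a small fraction of the items, then the mixing distribution can be learned to any fixed accuracy in transportation distance, from slates of size $\OO(\log k)$ and with $n \cdot \mathrm{poly}(k)$ samples and time.
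No separation, genericity or linear independence is required, and $k$ may be exponential in $n$.
If the items are comparable and the components are pairwise separated, then the mixture is exactly identifiable, and all of its parameters are learned at the parametric rate.
We also prove that the logarithmic slate size is optimal, and that the degree of the polynomial must depend on the accuracy.
The method uses Block--Marschak polynomials as a substitute for repeated observations of the same customer.
\end{abstract}

\maketitle

%----------------------------------------------------------------
\section{Introduction}

\quad This paper asks how much of a heterogeneous population can be recovered from anonymous choices.
A seller offers a slate of items, a customer picks one of them, and that customer is never seen again.
The standard model for such data is the {\em mixture of multinomial logits}, which can approximate any random utility model \cite{MT00}.
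Its components are the customer types, and pricing, segmentation and welfare analysis all depend on knowing them.
To our knowledge, the available guarantees for recovering the types from such data stop at two components \cite{CKT18, Tang20, ZZLL22}.
Tang \cite{Tang20} pointed out that the low rank moment structure used for Gaussian mixtures is missing here.
He asked for algorithms which use small slates, for a treatment of unknown mixing weights, and for results with more than two components.

\quad We address the three questions together, for a number of components which may be far larger than the number of items.
Let $[n] := \{1, \ldots, n\}$ be the universe.
A {\em multinomial logit} (MNL) is a vector $w$ of $n$ positive weights with sum $1$, and we write $w(T) := \sum_{i \in T} w_i$.
A {\em mixture} is a probability distribution $\pi$ over MNLs, and it is a {\em $k$-MNL} if it has at most $k$ atoms.
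Offered a nonempty {\em slate} $T \subset [n]$, a customer chooses $i \in T$ with probability
\begin{equation}
\label{eq:D}
D_T(i) := \int \frac{w_i}{w(T)} \, \pi(dw).
\end{equation}
A {\em sample} is one draw from $D_T$, for a slate $T$ selected by the learner.
Distinct samples come from independent customers.
There are two basic problems:
\begin{enumerate}[itemsep = 3 pt]
\item[(i)] {\em Identifiability}: to what extent do the probabilities $D_T$ determine $\pi$?
\item[(ii)] {\em Polynomial identifiability}: can $\pi$ be estimated with time and samples polynomial in both $n$ and $k$?
\end{enumerate}

\quad We compare mixtures in the transportation distance
$W(\pi, \pi') := \inf \E \|w - w'\|_1$,
where the infimum is over couplings of $w \sim \pi$ and $w' \sim \pi'$.
Our first result needs only that most purchases go to items of moderate weight.

\begin{Assumption}[$(\kappa, \epsilon)$-spread]
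\label{ass:spread}
The mixture $\pi$ satisfies
\[
\int h(w) \, \pi(dw) \le \epsilon, \qquad \mbox{where } h(w) := \sum_{i=1}^n w_i \, 1(w_i > \kappa/n).
\]
\end{Assumption}

\begin{theorem}
\label{thm:main}
There is a universal constant $C$ with the following property.
Let $k \ge 1$, $\kappa \ge 1$, $0 < \epsilon \le 1/2$ and $n \ge C \kappa \epsilon^{-3} \log (2k)$.
Let $\pi$ satisfy Assumption \ref{ass:spread}, and let $\pi$ be a $k$-MNL, or more generally be within distance $\epsilon$ of one.
A non-adaptive randomized algorithm, given $(k, \kappa, \epsilon)$, outputs a finitely supported $\widehat{\pi}$ such that
\[
W(\widehat{\pi}, \pi) \le C \epsilon
\]
with probability at least $0.9$. It uses
\begin{itemize}[itemsep = 3 pt]
\item (slate size) slates of at most $C \kappa \epsilon^{-3} \log(2k)$ items;
\item (sample and time complexity) at most $n \cdot (2k)^{C \epsilon^{-2} \log(\kappa/\epsilon)}$ samples and arithmetic operations.
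\end{itemize}
\end{theorem}

\quad For fixed $\kappa$ and $\epsilon$, the cost is linear in $n$ and polynomial in $k$, and $k$ may be as large as $e^{cn}$.
The components may be arbitrarily close or linearly dependent, and the mixing weights are unknown and unrestricted.
The theorem also allows $\kappa$ to grow with $n$.
In particular, every $k$-MNL whose weights are at most $\epsilon^3/(C \log 2k)$ is learned in time $n^{\OO(\epsilon^{-2} \log 2k)}$.

\quad With separated components, the approximation becomes exact, and neither the slate size nor the degree of the polynomial depends on the accuracy.

\begin{theorem}
\label{thm:sep}
For $\kappa \ge 1$ and $0 < \rho \le 1$, there is $C = C(\kappa, \rho)$ with the following property.
Let $0 < \alpha \le 1/2$ and $n \ge C \log(1/\alpha)$, and let $\pi = \sum_{j=1}^k \mu_j \delta_{w^j}$ satisfy
\begin{equation}
\label{eq:sep}
\frac{1}{\kappa n} \le w^j_i \le \frac{\kappa}{n}, \qquad \mu_j \ge \alpha, \qquad \|w^j - w^l\|_1 \ge \rho \quad (j \ne l).
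\end{equation}
\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
No other $k$-MNL, whether or not it satisfies \eqref{eq:sep}, agrees with $\pi$ on all slates of at most $C \log(1/\alpha)$ items.
\item[(ii)]
Let $0 < \epsilon \le 1/2$.
A non-adaptive randomized algorithm, given $(\kappa, \rho, \alpha, \epsilon)$, outputs with probability at least $1 - \alpha$ exactly $k$ components such that, after relabeling,
\[
\max_{i,j} \frac{|\widehat{w}^j_i - w^j_i|}{w^j_i} \le \epsilon, \qquad \max_j \frac{|\widehat{\mu}_j - \mu_j|}{\mu_j} \le \epsilon.
\]
It uses slates of at most $C \log(1/\alpha)$ items, and at most $\alpha^{-C} \epsilon^{-2} n \log n$ samples and arithmetic operations.
\end{enumerate}
\end{theorem}

\quad When $\alpha \ge 1/\mathrm{poly}(k)$, the slates again have $\OO(\log k)$ items and the cost is polynomial in $k$.
The last result shows that this is the right form for both theorems.

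\begin{theorem}
\label{thm:lower}
Let $0 < \rho \le 1/200$, and let $k$ be sufficiently large in terms of $\rho$. Set
\[
m := \left\lceil \frac{\log k}{\log (1/(2e\rho))} \right\rceil, \qquad s := \left\lfloor \frac{m}{100 \rho} \right\rfloor \ge \frac{\log k}{200 \, \rho \log(1/\rho)}.
\]
For each multiple $n$ of $2m$, there are two $k$-MNLs $\pi^+, \pi^-$ satisfying \eqref{eq:sep} with $\kappa = 2$ and $\alpha = 1/(2k)$, such that $W(\pi^+, \pi^-) \ge \rho/2$ and:
\begin{enumerate}[itemsep = 3 pt]
\item[(i)] they agree on all slates of at most $s$ items;
\item[(ii)] any algorithm which estimates each of them within distance $\rho/5$ with probability $0.9$ needs at least $2^{s-1}$ samples, even if it is adaptive and uses slates of any size.
\end{enumerate}
\end{theorem}

\quad Thus, for fixed $\kappa \ge 2$ and fixed small accuracy or separation, the optimal slate size is $\Theta(\log k)$.
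Taking $n = 2m \le s$ shows that $n = \Omega(\log k)$ items are necessary as well.
The best exponent of $k$ in Theorem \ref{thm:main} lies between $1/\epsilon$ and $1/\epsilon^2$ up to logarithmic factors, and we do not close this gap.

\quad The paper rests on three ideas.
\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
Choice probabilities determine the joint law of a customer's $d$ favorite items in a small random subset of the universe and the item which comes next.
These favorites behave like $d$ past purchases by the same customer, although no customer is observed twice.
\item[(ii)]
About $\log k$ purchases nearly reveal the type.
So the conditional law of the next item is itself an estimate of the type, and no polynomial system, tensor decomposition or likelihood has to be handled.
\item[(iii)]
Once the sets of favorites are sorted into types, the remaining error comes from exponentially rare misclassifications.
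It is removed by a contraction, which also proves exact identifiability.
\end{enumerate}

\quad Several ingredients are borrowed.
The first step uses the polynomials of Block and Marschak \cite{BM60}, whose probabilistic meaning is classical \cite{BP86, Fal78}.
The analysis of the second uses the minimum distance estimate of Yatracos \cite{DL01, Yat85}, and it is close in spirit to the pinning arguments of \cite{Mon08, RT12}.
Regev and Vijayaraghavan \cite{RV17} refined a coarse estimate by a local iteration for Gaussian mixtures, and obtained lower bounds by matching moments through a counting argument.
Obstructions of logarithmic order for mixtures of rankings appear in \cite{AOSV14, MW22}.

\quad Section \ref{sc2} gives background and compares our results with earlier ones.
Section \ref{sc3} treats a single MNL.
Sections \ref{sc4}, \ref{sc5} and \ref{sc6} prove Theorems \ref{thm:main}, \ref{thm:sep} and \ref{thm:lower} respectively, and Section \ref{sc7} concludes.

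%----------------------------------------------------------------
\section{Preliminaries, existing results and comparison}
\label{sc2}

\quad We use the usual representation of an MNL by clocks.
Given $w$, let $\tau_1, \ldots, \tau_n$ be independent exponential variables with rates $w_1, \ldots, w_n$.
The customer chooses the item of the slate with the smallest clock.
Fix an integer $d \ge 1$.
The {\em top set} of $V \subset [n]$ consists of the $d$ items of $V$ with the smallest clocks.
By lack of memory, it equals a given $d$-subset $A \subset V$ with probability
\begin{equation}
\label{eq:P}
P^V_w(A) = \sum_{(a_1, \ldots, a_d)} \prod_{r=1}^d \frac{w_{a_r}}{w(V \setminus \{a_1, \ldots, a_{r-1}\})},
\end{equation}
where the sum runs over the orderings of $A$.
For $|V| > d$, set
\[
G^V_w(A) := \frac{P^V_w(A)}{w(V \setminus A)}.
\]
For $i \in V \setminus A$, the number $w_i G^V_w(A)$ is the probability that the top set of $V$ is $A$ and the next item is $i$.
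The following classical identity says that its average is observable.

\begin{lemma}
\label{lem:BM}
For a $d$-subset $A \subset V$ and $i \in V \setminus A$,
\begin{equation}
\label{eq:BM}
Q^V(A, i) := \sum_{B \subset A} (-1)^{d - |B|} D_{V \setminus B}(i) = \int w_i \, G^V_w(A) \, \pi(dw).
\end{equation}
\end{lemma}

\begin{proof}
Let $X := \{a \in V: \tau_a < \tau_i\}$.
Then $D_{V \setminus B}(i) = \PP(X \subset B)$ for $B \subset A$, and M\"obius inversion gives $Q^V(A,i) = \PP(X = A)$.
\end{proof}

\quad We record two standard inequalities.
For nonzero vectors $x, y$,
\begin{equation}
\label{eq:norm}
\left\| \frac{x}{\|x\|_1} - \frac{y}{\|y\|_1} \right\|_1 \le \frac{2 \|x - y\|_1}{\|y\|_1}.
\end{equation}
Bernstein's inequality states that a sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $x$ in absolute value with probability at most $2 \exp(-x^2/(2v + 2bx/3))$.
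The $\ell_1$ norm of a matrix is taken entrywise unless we say otherwise.

\quad We now turn to earlier results in the same observation model.
Chierichetti, Kumar and Tomkins \cite{CKT18} learned a uniform mixture of two MNLs from $\OO(n)$ exact queries to slates of two and three items.
Tang \cite{Tang20} allowed any known mixing weight, and showed that a $2$-MNL is identifiable outside an algebraic variety.
Assuming identifiability over some finite universe and comparability of the items, he gave an algorithm with $\OO(n^3/\epsilon^2)$ samples from slates of $n-1$ and $n$ items.
Zhang, Zhang, Loh and Liang \cite{ZZLL22} proved generic identifiability of two components with unknown mixing weights.
A single MNL with unrestricted weights can be learned on all slates from $\OO(\epsilon^{-2} n \log n)$ adaptive samples \cite{CGK26}.

\quad The first condition in \eqref{eq:sep} is a componentwise form of Tang's comparability condition, and Assumption \ref{ass:spread} is weaker still.
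For $k = 2$ and fixed $(\kappa, \rho, \alpha)$, Theorem \ref{thm:sep} needs slates of constant size, estimates of $\OO(n)$ choice probabilities, and $\OO(\epsilon^{-2} n \log n)$ samples.
It also estimates the mixing weight, and it has no exceptional set of parameters.

\quad Results for many components have relied on more information.
The methods of \cite{HSY22, OS14, ZPX16} see several comparisons, a ranking, or a purchase history of each customer.
The same holds for mixtures of discrete distributions \cite{LRSS15, RSS14}, where $2k-1$ observations per individual and a sample size exponential in $k$ give recovery to arbitrary accuracy.
Our use of the transportation distance follows \cite{LRSS15}.
In econometrics, identification has been obtained from continuous variation in observed characteristics \cite{FKRB12}, or from known restrictions on what each type can choose \cite{KMPP26}.
None of this information is available here.

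%----------------------------------------------------------------
\section{Top sets of a single MNL}
\label{sc3}

\quad Fix $\kappa \ge 1$ and $0 < \eta \le 1/2$, and suppose that
\begin{equation}
\label{eq:p}
M := \kappa d/\eta \le n, \qquad p := M/n.
\end{equation}
The {\em core} $U$ is a random set containing each item independently with probability $p$.
Let $\mathcal{A}$ be the family of $d$-subsets of $U$, and write $P_w := P^U_w$.
The main object is the $\mathcal{A} \times [n]$ matrix
\begin{equation}
\label{eq:Q}
Q(A, i) := Q^{U \cup \{i\}}(A, i) \quad \mbox{if } i \notin A, \qquad Q(A,i) := 0 \quad \mbox{if } i \in A.
\end{equation}
Given $U$, the entry $Q(A,i)$ is the probability that the items of $U$ preferred to $i$ are exactly those of $A$.
Let $Q_w$ be this matrix for the single MNL $w$, so that $Q = \int Q_w \, \pi(dw)$.
We show in this section that each row of $Q_w$ is nearly proportional to $w$, and that the top set of $U$ carries enough information to locate $w$ among $k$ candidates.

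\quad Fix MNLs $u^1, \ldots, u^k$, which do not depend on $U$ and are used only in the analysis.
Let $\Sigma$ consist of the all-ones vector and the sign vectors of $u^j - u^l$ for $j < l$, and put
\[
\|x\|_\Sigma := \max_{\sigma \in \Sigma} |\langle \sigma, x \rangle|.
\]
Then $|\Sigma| \le k^2$ and $\|x\|_\Sigma \le \|x\|_1$, with equality when $x = u^j - u^l$.
Write $\one_A$ for the indicator vector of $A$, and $w \one_U$ for the vector $w$ with the coordinates outside $U$ set to zero.
The quality of the core for $w$ is measured by $\theta(w) := \min(1, \max(\theta_1, \theta_2, \theta_3))$, where
\[
\theta_1 := \left\| \frac{w \one_U}{p} - w \right\|_\Sigma, \qquad
\theta_2 := \max_{B \subset U, \, |B| \le d} \frac{w(B)}{p}, \qquad
\theta_3 := \sum_{i=1}^n w_i \min\left(1, \frac{d w_i}{p}\right).
\]

\begin{lemma}
\label{lem:core}
For each $w$, we have $\E \theta(w) \le \eta + 2 h(w) + 2k^2 e^{-\eta d/3}$.
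If $h(w) = 0$, then $\PP(\theta(w) > \eta) \le 2k^2 e^{-\eta d/3}$.
\end{lemma}

\begin{proof}
Let $\bar{w}_i := w_i 1(w_i \le \kappa/n)$, so $\bar{w}_i \le \eta p/d$.
Put $Y := (w(U) - \bar{w}(U))/p$, which has mean $h(w)$, and $Y' := \|\bar{w} \one_U/p - \bar{w}\|_\Sigma$. Then
\[
\theta_1 \le Y' + Y + h(w), \qquad \theta_2 \le \eta + Y, \qquad \theta_3 \le \eta + h(w).
\]
For each $\sigma$, the variable $\langle \sigma, \bar{w} \one_U/p - \bar{w} \rangle$ is a sum of independent centered terms bounded by $\eta/d$, with total variance at most $\sum_i \bar{w}_i^2/p \le \eta/d$.
Bernstein's inequality gives $\PP(Y' > \eta) \le 2k^2 e^{-\eta d/3}$.
Outside this event, $\theta(w) \le \eta + Y + h(w)$, and both claims follow.
\end{proof}

\quad Next we compare top sets in $U$ and in a larger set $V \supset U$.
Suppose that $|U| > d$ and $A \in \mathcal{A}$.
By \eqref{eq:P}, each term of $G^V_w(A)$ has $d+1$ factors in its denominator.
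Each factor equals $w(V \setminus U)$ plus the corresponding factor of $G^U_w(A)$, and the latter is at least $w(U \setminus A)$.
Since $(1+x)^{-(d+1)} \ge 1 - (d+1)x$ for $x \ge 0$,
\begin{equation}
\label{eq:compare}
1 - (d+1) \frac{w(V \setminus U)}{w(U \setminus A)} \le \frac{w(U \setminus A) \, G^V_w(A)}{P_w(A)} \le 1.
\end{equation}

\begin{lemma}
\label{lem:single}
Fix $U$ and $w$ such that $\theta := \theta(w) \le 1/4$. Then $|U| > d$, and
\begin{equation}
\label{eq:rest}
(1 - 2\theta) p \le w(U \setminus B) \le (1 + \theta) p \qquad \mbox{for } B \subset U, \ |B| \le d.
\end{equation}
Moreover:
\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
For each $A \in \mathcal{A}$, $\ \|p \, Q_w(A, \cdot) - P_w(A) \, w\|_1 \le 9 \theta P_w(A)$.
\item[(ii)]
If $A$ is the top set of $U$, then $\|\one_A/d - w\|_\Sigma \le 4 \theta + Z$, where
\[
\PP(Z > x) \le 2k^2 e^{-dx^2/2} \quad (x > 0), \qquad \E Z \le \sqrt{2 \log(2k^2)/d}.
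\]
\end{enumerate}
\end{lemma}

\begin{proof}
The all-ones vector gives $|w(U)/p - 1| \le \theta$.
Together with $\theta_2 \le \theta$, this proves \eqref{eq:rest}, and hence $|U| > d$.

(i) Put $S := w(U \setminus A)$, so that $S \ge p/2$ and $|p/S - 1| \le 4\theta$.
For $i \notin A$, apply \eqref{eq:compare} with $V = U \cup \{i\}$. It gives
\[
p \, Q_w(A,i) = P_w(A) \, w_i \, \frac{p}{S} \, r_i, \qquad 0 \le 1 - r_i \le 4 \min(1, d w_i/p), \qquad r_i \ge 0.
\]
Therefore $|p r_i/S - 1| \le 4\theta + 4 \min(1, d w_i/p)$.
The items outside $A$ contribute at most $8 \theta P_w(A)$ to the norm, and those in $A$ contribute $w(A) P_w(A) \le \theta P_w(A)$.

(ii) Reveal the items $a_1, \ldots, a_d$ of $A$ in the order of their clocks.
Given the set $B$ of items revealed so far, the next value $\sigma_{a_r}$ has mean $\langle \sigma, w \one_{U \setminus B} \rangle / w(U \setminus B) \in [-1,1]$.
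By \eqref{eq:rest}, this mean is within $2\theta$ of $\langle \sigma, w \one_{U \setminus B} \rangle/p$, which in turn is within $\theta_1 + \theta_2 \le 2 \theta$ of $\langle \sigma, w \rangle$.
Hence $\langle \sigma, \one_A/d - w \rangle$ is within $4\theta$ of an average $Z_\sigma$ of $d$ martingale differences, each confined to an interval of length $2$.
Hoeffding's lemma gives $\E e^{\lambda Z_\sigma} \le e^{\lambda^2/(2d)}$ for all real $\lambda$.
The stated bounds for $Z := \max_\sigma |Z_\sigma|$ are the usual tail and maximal inequalities.
\end{proof}

%----------------------------------------------------------------
\section{Learning an arbitrary mixture}
\label{sc4}

\quad For a nonzero nonnegative $\mathcal{A} \times [n]$ matrix $R$, let $\Pi(R)$ be the mixture whose components are the normalized rows of $R$, weighted by the row sums:
\[
\Pi(R) := \sum_{A: \, R(A, \cdot) \ne 0} \frac{\|R(A, \cdot)\|_1}{\|R\|_1} \, \delta_{R(A, \cdot)/\|R(A, \cdot)\|_1}.
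\]
We allow zero weights in the output, since an arbitrarily small perturbation removes them.

\begin{lemma}
\label{lem:Pi}
If $R, R'$ are nonzero and nonnegative and $\|R'\|_1 = 1$, then
\[
W(\Pi(R), \Pi(R')) \le 6 \|R - R'\|_1.
\]
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz on the closed simplex.
The simplex has diameter $2$, so after adding a constant we may assume $|f| \le 1$.
Extend $f$ by $\widetilde{f}(x) := \|x\|_1 f(x/\|x\|_1)$ and $\widetilde{f}(0) := 0$.
By \eqref{eq:norm}, $\widetilde{f}$ is $3$-Lipschitz.
Summing over the rows gives
\[
\left| \int f \, d\Pi(R) - \int f \, d\Pi(R') \right| \le 3 \left\| \frac{R}{\|R\|_1} - R' \right\|_1 \le 6 \|R - R'\|_1.
\]
Kantorovich--Rubinstein duality completes the proof.
\end{proof}

\quad Take $\eta := \epsilon$ and $d := \lceil 12 \epsilon^{-2} \log(2k) \rceil$.
The hypothesis on $n$ in Theorem \ref{thm:main} ensures \eqref{eq:p}.
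The algorithm is as follows.
\begin{enumerate}[itemsep = 3 pt]
\item[(1)]
Draw the core $U$, and give up unless $d < |U| \le 100 M$.
Let $L$ be the number of subsets of $U$ with at most $d$ items.
\item[(2)]
For each such subset $B$ and each $i \notin B$, estimate $D_{(U \setminus B) \cup \{i\}}(i)$ by its empirical frequency in $N_0 := \lceil (2^d L M/\epsilon)^2 \rceil$ samples.
\item[(3)]
Substitute these estimates in \eqref{eq:BM} and \eqref{eq:Q}, and replace negative entries by zero.
Call the resulting matrix $\widehat{Q}$, and output $\widehat{\pi} := \Pi(\widehat{Q})$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The slates have at most $100M + 1$ items.
Since $L \le (e|U|/d)^d \le (100 e \kappa/\epsilon)^d$ and $\kappa/\epsilon \ge 2$, the numbers of samples and operations are at most $n (\kappa/\epsilon)^{\OO(d)}$.
These are the stated bounds.
For the error bound we may assume that $\epsilon$ is smaller than a universal constant, because $W \le 2$.

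\quad Let $u^1, \ldots, u^k$ list the atoms of a $k$-MNL within distance $\epsilon$ of $\pi$.
Then $r(w) := \min_j \|w - u^j\|_1$ satisfies $\int r \, d\pi \le \epsilon$.
Define $\Sigma$ from these atoms.
As $2k^2 e^{-\epsilon d/3} \le (2k)^{2 - 4/\epsilon} \le \epsilon$, Lemma \ref{lem:core} and Assumption \ref{ass:spread} yield
\begin{equation}
\label{eq:theta}
\E \int \theta \, d\pi \le 4 \epsilon.
\end{equation}
We compare $\widehat{Q}$ with the ideal matrix
\[
R_w(A,i) := P_w(A) \, w_i, \qquad R := \int R_w \, \pi(dw).
\]

\smallskip
{\em Step 1: $p Q$ is close to $R$.}
Fix $w$.
Given $U$, the norm $\|Q_w\|_1$ is the expected number of items which are preceded, in the order of the clocks, by exactly $d$ items of $U$.
The core is independent of the clocks.
So, averaging over $U$,
\begin{equation}
\label{eq:mass}
\E \, p \|Q_w\|_1 = p \sum_{t=d}^{n-1} \binom{t}{d} p^d (1-p)^{t-d} \le 1.
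\end{equation}
Let $\mathcal{G}$ be the event $\{\theta(w) \le 1/4\}$, and note that $\PP(\mathcal{G}^c) \le 4 \E \theta(w)$.
On $\mathcal{G}$, Lemma \ref{lem:single}(i) gives $\|p Q_w - R_w\|_1 \le 9 \theta(w)$, and hence $p \|Q_w\|_1 \ge 1 - 9\theta(w)$.
Subtracting from \eqref{eq:mass}, we obtain
\[
\E \left[ p \|Q_w\|_1 \, 1_{\mathcal{G}^c} \right] \le \PP(\mathcal{G}^c) + 9 \E \theta(w).
\]
Since $\|R_w\|_1 \le 1$, it follows that $\E \|p Q_w - R_w\|_1 \le 18 \E \theta(w) + 2 \PP(\mathcal{G}^c) \le 26 \E \theta(w)$.
Integrating over $w$ and using \eqref{eq:theta}, we get $\E \|p Q - R\|_1 \le 104 \epsilon$.

\smallskip
{\em Step 2: the sampling error.}
Each empirical frequency has mean absolute error at most $N_0^{-1/2}$.
Each of the at most $nL$ entries of $Q$ is a signed sum of $2^d$ probabilities, and $Q \ge 0$.
So, for any core accepted by the algorithm,
\[
\E \big[ \, p \|\widehat{Q} - Q\|_1 \mid U \, \big] \le M L \, 2^d N_0^{-1/2} \le \epsilon.
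\]
By four applications of Markov's inequality, with probability at least $0.96$ we have
\begin{equation}
\label{eq:event}
|U| \le 100 M, \qquad \int \theta \, d\pi \le 400 \epsilon, \qquad \|p \widehat{Q} - R\|_1 = \OO(\epsilon).
\end{equation}
Here the second bound forces $\theta(w) \le 1/4$ for some $w$, so $|U| > d$ and the algorithm does not give up.
In particular $\|R\|_1 = 1$.
As $\Pi(\widehat{Q}) = \Pi(p \widehat{Q})$, Lemma \ref{lem:Pi} gives $W(\widehat{\pi}, \Pi(R)) = \OO(\epsilon)$.

\smallskip
{\em Step 3: $\Pi(R)$ is close to $\pi$.}
Fix $U$ as in \eqref{eq:event}.
Draw $w \sim \pi$ and then $A \sim P_w$.
By the definition of $R$, the mixture $\Pi(R)$ is the law of $\E[w \mid A]$.
For any function $g$ of $A$, Jensen's inequality therefore gives
\begin{equation}
\label{eq:jensen}
W(\pi, \Pi(R)) \le \E \big\| w - \E[w \mid A] \big\|_1 \le 2 \, \E \|w - g(A)\|_1.
\end{equation}
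Let $g(A)$ be an atom $u^j$ which minimizes $\|u^j - \one_A/d\|_\Sigma$, and let $u$ be an atom nearest to $w$ in $\ell_1$.
Then $\|g(A) - u\|_1 = \|g(A) - u\|_\Sigma \le 2 \|u - \one_A/d\|_\Sigma$, and so
\[
\|w - g(A)\|_1 \le 3 r(w) + 2 \|w - \one_A/d\|_\Sigma.
\]
If $\theta(w) \le 1/4$, Lemma \ref{lem:single}(ii) bounds the conditional mean of the right side, given $w$, by $3 r(w) + 8 \theta(w) + 2 \epsilon$.
If $\theta(w) > 1/4$, the left side is at most $2 \le 8 \theta(w)$.
By \eqref{eq:event} and \eqref{eq:jensen}, $W(\pi, \Pi(R)) = \OO(\epsilon)$, which finishes the proof.
\end{proof}

\quad The output has up to $L$ atoms.
If a $k$-MNL is wanted, a constant factor approximation algorithm for $k$-median \cite{CGTS02}, applied to $\widehat{\pi}$, gives one with error $\OO(\epsilon)$ and with a cost of the same form.

\quad We mention two consequences.
The first says that, in the absence of dominant items, any failure of identifiability is small.

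\begin{corollary}
If two $k$-MNLs $\pi, \pi'$ agree on all slates, and all their weights $w_i$ are at most $b$, then $W(\pi, \pi') = \OO\big( (b \log 2k)^{1/3} \big)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\kappa = nb$ and $\epsilon = (C b \log 2k)^{1/3}$; there is nothing to prove if $\epsilon > 1/2$.
The output has the same law under $\pi$ and $\pi'$, so some output is within $C \epsilon$ of both.
\end{proof}

\quad The second concerns the random coefficients logit, whose mixing distribution may be continuous.

\begin{corollary}
Let $w_i$ be proportional to $\exp \langle y, x_i \rangle$.
Here the characteristics $x_i$ are unknown vectors of any dimension with $\|x_i\|_2 \le b$, and the taste vector $y$ has an arbitrary distribution on the Euclidean unit ball.
For each $\epsilon > 0$ there is $K = K(b, \epsilon)$ such that, if $n \ge K$, the law of $w$ can be learned within distance $\epsilon$ with probability $0.9$, from $Kn$ samples on slates of at most $K$ items.
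\end{corollary}

\begin{proof}
All weights are at most $e^{2b}/n$.
The linear map $y \mapsto n^{-1/2} (\langle y, x_i \rangle)_{i \in [n]}$ has Hilbert--Schmidt norm at most $b$, so at most $b^2/t^2$ of its singular values exceed $t$.
The image of the unit ball thus has a Euclidean $2t$-net of at most $(1 + 2b/t)^{b^2/t^2}$ points.
By \eqref{eq:norm}, the map from this image to $w$ is $2e^{2b}$-Lipschitz from $\ell_2$ to $\ell_1$.
So $\pi$ is within any prescribed distance of a $k$-MNL, with $k$ depending only on $b$ and on that distance.
Now apply Theorem \ref{thm:main}.
\end{proof}

%----------------------------------------------------------------
\section{Identifiability of separated mixtures}
\label{sc5}

\quad Throughout this section $\pi$ satisfies \eqref{eq:sep}, so $k \le 1/\alpha$.
Define $\Sigma$ from $u^j = w^j$.
Take $\eta := \rho/300$ and $d := \lceil C_0 \log(1/\alpha) \rceil$, let $M$ and $p$ be as in \eqref{eq:p}, and set
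\[
\beta := e^{-\eta^2 d/4}, \qquad \gamma := \frac{3 \beta}{\eta \alpha}, \qquad \xi := \frac{\alpha}{2 \kappa M}.
\]
We have $1/\alpha \le e^{d/C_0}$ and $d \ge C_0 \log 2$.
So we can choose $C_0 = C_0(\kappa, \rho)$ large enough that
\begin{equation}
\label{eq:const}
\begin{gathered}
2 \alpha^{-2} e^{-\eta^2 d/2} \le \beta, \qquad 4 e^{-\eta^2 d/3} \le \beta, \qquad \gamma \le \frac{\xi}{800 d}, \\
2 \alpha^{-3} e^{-\eta d/3} + e^{-M/3} \le \alpha/2.
\end{gathered}
\end{equation}
The constant in Theorem \ref{thm:sep} is taken large enough that $M \le n$.
Call the core {\em good} if $|U| \le 2M$ and $\theta(w^j) \le \eta$ for all $j$.
By Lemma \ref{lem:core}, the Chernoff bound and \eqref{eq:const}, this has probability at least $1 - \alpha/2$.
From now on $U$ is a good core, and $P_j := P_{w^j}$.

\quad A {\em classifier} is a list of disjoint families $E_1, \ldots, E_k \subset \mathcal{A}$ such that $P_j(E_j) \ge 1 - \gamma$ for all $j$.
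An example is
\[
E^*_j := \{A \in \mathcal{A}: \|\one_A/d - w^j\|_\Sigma \le 5 \eta\}.
\]
These families are disjoint because $\|w^j - w^l\|_\Sigma \ge 300 \eta$.
Lemma \ref{lem:single}(ii) and \eqref{eq:const} give $P_j(E_j^*) \ge 1 - \beta$.

\quad We first explain how any classifier yields the parameters.
For $2 \le i \le n$, put $V_i := U \cup \{1, i\}$ and $E_j^i := \{A \in E_j: A \cap \{1, i\} = \emptyset\}$.
For $u \in \{1, i\}$, define
\[
\Gamma^i_j(w) := \sum_{A \in E^i_j} G^{V_i}_w(A), \qquad F^{i,u}_j := \sum_{A \in E_j^i} Q^{V_i}(A, u) = \sum_{l=1}^k \mu_l \, w^l_u \, \Gamma^i_j(w^l).
\]
The vectors $F^{i,u} \in \mathbb{R}^k$ are computed from choice probabilities on slates of at most $2M + 2$ items.
Their entries are probabilities of disjoint events, so $\|F^{i,u}\|_1 \le 1$.

\quad Encode a list $(v^1, \ldots, v^k)$ of MNLs by the array $z = (z^l_i)$, where $z^l_i := \log (v^l_i/v^l_1)$.
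Let $z^*$ encode $(w^1, \ldots, w^k)$.
Define $k \times k$ matrices $N^i(z)$ and vectors $x^{i,u}$ by
\[
N^i(z)_{jl} := \frac{\Gamma^i_j(v^l)}{\Gamma^i_l(v^l)}, \qquad x^{i,u}_l := \mu_l \, w^l_u \, \Gamma^i_l(w^l).
\]
The proof below shows that $E^i_l$ is nonempty, so the denominators are positive. We have
\begin{equation}
\label{eq:linear}
F^{i,u} = N^i(z^*) \, x^{i,u}, \qquad (z^*)^l_i = \log \big( x^{i,i}_l / x^{i,1}_l \big).
\end{equation}
Given estimates $\widehat{F}^{i,u}$, this suggests iterating the map
\[
\Phi(z)^l_i := \log \frac{\big( N^i(z)^{-1} \widehat{F}^{i,i} \big)_l}{\big( N^i(z)^{-1} \widehat{F}^{i,1} \big)_l}
\]
on the ball $\mathcal{B} := \{z: \|z - z^*\|_\infty \le 1/(6d)\}$.

\begin{lemma}
\label{lem:contract}
Fix a classifier, and suppose that $\|\widehat{F}^{i,u} - F^{i,u}\|_1 \le \zeta \le \xi/(100 d)$ for all $i, u$.
\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
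We have $F^{i,u}_l \ge x^{i,u}_l \ge \xi$ and $\|F^{i,u} - x^{i,u}\|_1 \le 4 \gamma$.
\item[(ii)]
For $z \in \mathcal{B}$, the matrices $N^i(z)$ are invertible, and
\begin{equation}
\label{eq:xhat}
\left| \log \frac{\big( N^i(z)^{-1} \widehat{F}^{i,u} \big)_l}{x^{i,u}_l} \right| \le \frac{4 \zeta}{\xi} + \frac{1}{4} \|z - z^*\|_\infty.
\end{equation}
Consequently, $\|\Phi(z) - z^*\|_\infty \le 8 \zeta/\xi + \frac{1}{2} \|z - z^*\|_\infty$, and $\Phi$ maps $\mathcal{B}$ into itself.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the superscripts $i, u$, and use the operator norm on $\ell_1$ for the $k \times k$ matrices.

(i) Each weight $w^l_a$ is at most $\kappa/n = \eta p/d$.
By \eqref{eq:compare} and \eqref{eq:rest}, for $A \in \mathcal{A}$,
\[
0.9 \le \frac{1 - 8 \eta}{1 + \eta} \le \frac{p \, G^{V_i}_{w^l}(A)}{P_l(A)} \le \frac{1}{1 - 2\eta} \le 2.
\]
While the top set of $U$ is being revealed, the remaining weight stays at least $p/2$.
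So the top set meets $\{1, i\}$ with $P_l$-probability at most $4 \eta$. Therefore
\[
p \, \Gamma_l(w^l) \ge 0.9 \, (1 - \gamma - 4 \eta) \ge \frac{1}{2}, \qquad \sum_{j \ne l} p \, \Gamma_j(w^l) \le 2 \gamma.
\]
Hence $x_l \ge \alpha/(2 \kappa n p) = \xi$ and $\|N(z^*) - I\| \le 4 \gamma$.
The matrix $N(z^*)$ is nonnegative with unit diagonal.
So $F_l \ge x_l$ and $\|x\|_1 \le 1$, and the last claim follows from \eqref{eq:linear}.

(ii) Put $t := \|z - z^*\|_\infty$.
Since $\Gamma_j$ is homogeneous of degree $-1$, we may rescale all weight vectors to have first coordinate $1$.
Passing from $z^*$ to $z$ then multiplies each weight by a factor in $[e^{-t}, e^t]$.
Each term of $\Gamma_j$ has $d$ factors in its numerator and $d+1$ in its denominator, so
\begin{equation}
\label{eq:lip}
|\log \Gamma_j(v^l) - \log \Gamma_j(w^l)| \le 3 d t \qquad \mbox{whenever } E^i_j \ne \emptyset.
\end{equation}
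The off-diagonal entries of $N$ are thus multiplied by factors in $[e^{-6dt}, e^{6dt}]$, and the diagonal is unchanged.
As $6dt \le 1$,
\[
\|N(z) - N(z^*)\| \le 4 \gamma \cdot 12 d t \le 8 \gamma.
\]
It follows that $\|N(z) - I\| \le 12 \gamma \le 1/2$ and $\|N(z)^{-1}\| \le 2$. By \eqref{eq:linear},
\[
\|N(z)^{-1} \widehat{F} - x\|_1 = \big\| N(z)^{-1} \big( \widehat{F} - F + (N(z^*) - N(z)) x \big) \big\|_1 \le 2 \zeta + 96 \gamma d t \le \xi/2.
\]
Now \eqref{eq:xhat} follows from $x_l \ge \xi$, from $\gamma \le \xi/(800d)$, and from $|\log(1 + y)| \le 2|y|$ for $|y| \le 1/2$.
Adding \eqref{eq:xhat} for $u = 1$ and $u = i$ gives the bound on $\Phi$.
Finally, $8/(100d) + 1/(12d) \le 1/(6d)$.
\end{proof}

\quad To rule out competitors with unrestricted weights, we show that no single MNL can account for two of the families $E^*_j$.

\begin{lemma}
\label{lem:one}
For any MNL $v$, at most one index $j$ satisfies $P_v(E^*_j) > \beta$.
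\end{lemma}

\begin{proof}
Since $|U| > d$, there is $t > 0$ with $\sum_{a \in U} (1 - e^{-t v_a}) = d$.
Let $y_a := (1 - e^{-t v_a})/d$ for $a \in U$, and $y_a := 0$ otherwise.
For the clocks of $v$, let $A$ be the top set of $U$ and $A' := \{a \in U: \tau_a \le t\}$.
One of these sets contains the other, so for $\sigma \in \Sigma$,
\[
|\langle \sigma, \one_A - d y \rangle| \le \big| |A'| - d \big| + |\langle \sigma, \one_{A'} - d y \rangle|.
\]
Each term on the right is the absolute value of a sum of independent centered variables bounded by $1$, with total variance at most $d$.
Bernstein's inequality and \eqref{eq:const} give
\[
\PP\big( |\langle \sigma, \one_A/d - y \rangle| > 2 \eta \big) \le 4 e^{-\eta^2 d/3} \le \beta.
\]
If $\|y - w^j\|_\Sigma > 7 \eta$, choose $\sigma$ attaining this seminorm.
Every $A \in E^*_j$ then satisfies $|\langle \sigma, \one_A/d - y \rangle| > 2 \eta$, so $P_v(E_j^*) \le \beta$.
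By separation, $\|y - w^j\|_\Sigma \le 7 \eta$ holds for at most one $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}(i)]
Fix a good core, and use the classifier $(E_j^*)$ with $\widehat{F} = F$ and $\zeta = 0$.
Let $\pi' = \sum_l \nu_l \delta_{v^l}$ be a $k$-MNL which agrees with $\pi$ on all slates of at most $2M + 2$ items. Then
\[
F^{i,u}_j = \sum_l \nu_l \, v^l_u \, \Gamma^i_j(v^l).
\]
If $A \subset U$ is the top set of $V_i$, then it is also the top set of $U$.
Hence $v^l_u \, \Gamma^i_j(v^l) \le P_{v^l}(E_j^*)$.
Since $F^{i,u}_j \ge \xi > \beta$, for each $j$ some $l$ has $P_{v^l}(E^*_j) > \beta$.
By Lemma \ref{lem:one}, $\pi'$ has exactly $k$ atoms, and they can be labeled so that $P_{v^l}(E^*_j) \le \beta$ for $j \ne l$.

\quad Let $z'$ encode $(v^1, \ldots, v^k)$, and put $\widetilde{x}^{i,u}_l := \nu_l \, v^l_u \, \Gamma^i_l(v^l)$.
Then $|F^{i,u}_l - \widetilde{x}^{i,u}_l| \le \beta$, so Lemma \ref{lem:contract}(i) gives $|\widetilde{x}^{i,u}_l - x^{i,u}_l| \le 5 \gamma$.
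Thus $\|z' - z^*\|_\infty \le 20 \gamma/\xi$, and $z' \in \mathcal{B}$.
On the other hand, $F^{i,u} = N^i(z') \widetilde{x}^{i,u}$, which means that $\Phi(z') = z'$.
Lemma \ref{lem:contract}(ii) forces $z' = z^*$.
Then $\widetilde{x}^{i,u} = x^{i,u}$, and so $\nu = \mu$.
\end{proof}

\quad For the algorithm, it remains to find a classifier from data.

\begin{lemma}
\label{lem:cluster}
Given a nonnegative matrix $\widehat{Q}$ with $p \|\widehat{Q} - Q\|_1 \le \beta$, one can compute $k$ and a classifier, up to relabeling, in $\OO(n |\mathcal{A}|^2)$ operations.
\end{lemma}

\begin{proof}
Let $\widehat{q}(A) := p \|\widehat{Q}(A, \cdot)\|_1$.
Discard the zero rows of $\widehat{Q}$, and let $\widehat{w}_A$ be the normalized row $A$.
Call $A$ {\em popular} if the rows $A'$ with $\|\widehat{w}_{A'} - \widehat{w}_A\|_1 \le 48 \eta$ have total $\widehat{q}$-mass at least $\alpha/4$.
Join two popular rows if their normalizations are within $150 \eta$.
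We claim that the connected components form a classifier.

\quad Put
\[
q(A) := \sum_j \mu_j P_j(A), \qquad f_1(A) := \sum_{j: \, A \notin E^*_j} \mu_j P_j(A), \qquad f_2(A) := p \|\widehat{Q}(A, \cdot) - Q(A, \cdot)\|_1.
\]
Both $f_1$ and $f_2$ have total mass at most $\beta$.
Call $A \in \mathcal{A}$ {\em clean} if $f_1(A) \le \eta q(A)$ and $f_2(A) \le \eta q(A)$.
The other rows have $q$-mass at most $2\beta/\eta$.
Lemma \ref{lem:single}(i) gives $\widehat{q} \le 2q + f_2$, so their $\widehat{q}$-mass is at most $5 \beta/\eta < \alpha/4$.

\quad A clean row $A$ belongs to exactly one $E_j^*$, and Lemma \ref{lem:single}(i) gives
\[
\|p \widehat{Q}(A, \cdot) - q(A) w^j\|_1 \le f_2(A) + 9 \eta q(A) + 2 f_1(A) \le 12 \eta q(A).
\]
Hence $\widehat{q}(A) \ge (1 - 12 \eta) q(A)$, and $\|\widehat{w}_A - w^j\|_1 \le 24 \eta$ by \eqref{eq:norm}.
The clean rows in $E^*_j$ have $P_j$-mass at least $1 - \beta - 2 \beta/(\eta \alpha) \ge 1 - \gamma$.
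So their $\widehat{q}$-mass is at least $\alpha/2$, and all of them are popular.

\quad Conversely, a popular row is within $48 \eta$ of a clean row, and thus within $72 \eta$ of some $w^j$.
Two popular rows are within $144 \eta$ if they are close to the same $w^j$, and at least $156 \eta$ apart otherwise.
So there are exactly $k$ connected components, and the $j$-th contains all clean rows of $E_j^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}(ii)]
Draw the core, and give up if $|U| > 2M$.
Assume that it is good.
Let $L \le (2 e \kappa/\eta)^d$ be the number of subsets of $U$ with at most $d$ items, and set $\zeta := \epsilon \xi/(1000 d)$.
The matrix $Q$ and the numbers $Q^{V_i}(A,u)$ involve at most $3nL$ choice probabilities, on slates which depend only on $U$.
Estimate each of them within
\[
\lambda := \frac{\min(\beta/M, \, \zeta)}{2^d L}.
\]
By Hoeffding's inequality, $\OO(\lambda^{-2} \log(nL/\alpha))$ samples for each are enough, with total failure probability at most $\alpha/2$.
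The quantities $L$, $2^d$, $M$, $1/\beta$ and $1/\xi$ are all $\alpha^{-\OO(1)}$, where the constant depends on $(\kappa, \rho)$.
So the total number of samples is $\alpha^{-\OO(1)} \epsilon^{-2} n \log n$.

\quad When all estimates are accurate, $p \|\widehat{Q} - Q\|_1 \le \beta$, and $\|\widehat{F}^{i,u} - F^{i,u}\|_1 \le \zeta$ holds simultaneously for all classifiers.
Compute a classifier by Lemma \ref{lem:cluster}, and start from $z^l_i := \log(\widehat{F}^{i,i}_l/\widehat{F}^{i,1}_l)$.
By Lemma \ref{lem:contract}(i), this point is within $4(\zeta + 4 \gamma)/\xi \le 1/(6d)$ of $z^*$.
After $\lceil \log_2(250 d/\epsilon) \rceil$ applications of $\Phi$, we reach $\widehat{z}$ with
\[
\|\widehat{z} - z^*\|_\infty \le \frac{16 \zeta}{\xi} + \frac{\epsilon}{250 d} = \frac{\epsilon}{50 d}.
\]
Let $\widehat{w}^1, \ldots, \widehat{w}^k$ be the MNLs encoded by $\widehat{z}$.
Then $|\log (\widehat{w}^l_i/w^l_i)| \le \epsilon/25$. Finally, set
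\[
\widehat{\mu}_l := \frac{\big( N^2(\widehat{z})^{-1} \widehat{F}^{2,1} \big)_l}{\widehat{w}^l_1 \, \Gamma^2_l(\widehat{w}^l)},
\]
where the superscript $2$ refers to the item $i = 2$.
The denominator is invariant under rescaling of $\widehat{w}^l$.
So \eqref{eq:xhat} and \eqref{eq:lip} give $|\log(\widehat{\mu}_l/\mu_l)| \le \epsilon/10$.
The required relative errors follow, also after $\widehat{\mu}$ is normalized to have sum $1$.

\quad For the running time, Lemma \ref{lem:BM} applied to a single MNL gives
\[
G^V_w(A) = \sum_{B \subset A} \frac{(-1)^{d - |B|}}{w(V \setminus B)}.
\]
Each application of $\Phi$ therefore takes $\alpha^{-\OO(1)} n$ operations.
\end{proof}

%----------------------------------------------------------------
\section{Lower bounds}
\label{sc6}

\quad The construction places more separated MNLs in a family of dimension $m$ than there are linear constraints to satisfy.

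\begin{proof}[Proof of Theorem \ref{thm:lower}]
An $\ell_1$-ball of radius $\rho m$ in $\mathbb{R}^m$ has volume $(2 \rho m)^m/m! \le (2 e \rho)^m \le 1/k$.
So there are points $x^1, \ldots, x^k \in [-1/2, 1/2]^m$ with pairwise $\ell_1$ distances at least $\rho m$.
Split $[n]$ into $2m$ groups $H_g^+, H_g^-$ of equal size, for $g \in [m]$.
For $x$ in the cube, define an MNL by
\[
w_i(x) := \frac{1 \pm x_g}{n} \qquad \mbox{for } i \in H_g^\pm.
\]
Its weights lie in $[1/(2n), 2/n]$, and $\|w(x) - w(x')\|_1 = \|x - x'\|_1/m$.
For a slate $T$ and $i \in T \cap H_g^\pm$,
\begin{equation}
\label{eq:ridge}
\frac{w_i(x)}{w(x)(T)} = \frac{1 \pm x_g}{|T| + \langle r, x \rangle}, \qquad \mbox{where } r_{g'} := |T \cap H^+_{g'}| - |T \cap H^-_{g'}|.
\end{equation}
Note that $r \in \mathbb{Z}^m$ and $\|r\|_1 \le |T|$.

\quad Let $\mathcal{F}$ consist of the functions \eqref{eq:ridge} with $|T| \le s$, together with the monomials in $x$ of degree at most $s$.
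There are at most $2^m \binom{s+m}{m}$ possible vectors $r$, and $1 + s/m \le 1/(50 \rho)$. Hence
\[
|\mathcal{F}| \le (2^{m+1} m s + 1) \binom{s+m}{m} \le (2ms + 1) \left( \frac{e}{25 \rho} \right)^m.
\]
On the other hand, $k > (2 e \rho)^{-(m-1)}$.
Since $2e^2/25 < 1$, we have $|\mathcal{F}| < k$ for large $k$.
So there is $c \in \mathbb{R}^k$ with $\|c\|_1 = 1$ and $\sum_j c_j f(x^j) = 0$ for all $f \in \mathcal{F}$.
In particular $\sum_j c_j = 0$. Define
\[
\pi^\pm := \sum_{j=1}^k \left( \frac{1}{2k} + \max(\pm c_j, 0) \right) \delta_{w(x^j)}.
\]
These are $k$-MNLs which satisfy \eqref{eq:sep}, and $\pi^+ - \pi^- = \sum_j c_j \delta_{w(x^j)}$.
Any coupling moves mass at least $1/2$ between distinct atoms, so $W(\pi^+, \pi^-) \ge \rho/2$.
Part (i) holds by the choice of $c$.

\quad For part (ii), let $T$ be any slate and put $y := \langle r, x \rangle/|T|$, so that $|y| \le 1/2$.
Expanding $1/(1+y)$ shows that \eqref{eq:ridge} is a polynomial of degree at most $s$ in $x$, plus the remainder
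\[
\frac{(1 \pm x_g)(-y)^s}{|T| (1 + y)},
\]
whose absolute value is at most $3 \cdot 2^{-s}/|T|$.
The vector $c$ annihilates the polynomial.
So the choice distributions of $\pi^+$ and $\pi^-$ on $T$ are within $\frac{3}{2} 2^{-s}$ in total variation.
By coupling the samples one at a time, the two runs of an algorithm with $N_0$ samples coincide except with probability $\frac{3}{2} 2^{-s} N_0$.
No output is within $\rho/5$ of both mixtures.
Success with probability $0.9$ on both therefore requires $\frac{3}{2} 2^{-s} N_0 \ge 0.8$, and so $N_0 \ge 2^{s-1}$.
\end{proof}

%----------------------------------------------------------------
\section{Conclusion}
\label{sc7}

\quad One choice per customer is enough to recover a population with many logit types.
When the weights are spread out, slates of size $\Theta(\log k)$ determine the mixing distribution to any fixed accuracy, and an explicit estimator finds it with $n \cdot \mathrm{poly}(k)$ samples and time.
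When the items are comparable and the types are separated, slates of the same order determine the mixture exactly.

\quad The following questions remain open.
\begin{enumerate}[itemsep = 3 pt]
\item[(i)]
What is the optimal exponent of $k$ as a function of $\epsilon$?
Our bounds leave a gap between $1/\epsilon$ and $1/\epsilon^2$.
\item[(ii)]
When $\kappa$ is a power of $n$, the bound of Theorem \ref{thm:main} is only quasi-polynomial.
Can large or adaptively chosen slates give a polynomial bound for every mixture without dominant items?
\item[(iii)]
Lemma \ref{lem:BM} has an analogue for every random utility model.
Can the method recover mixtures of probit or nested logit models?
\end{enumerate}

\end{document}
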